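# Diffusion-based Denoising Versus Vanilla Score Matching: An Elementary Proof of the Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching is inaccurate for the weight of a mixture whose components lie far apart. For two Gaussian components, Lütke Schwienhorst, Klein and Lederer showed that the diffusion-based denoising score matching estimator (DDSME), with a suitable time horizon, has an error bound that does not grow with the separation. Their bound for the vanilla score matching estimator (SME) grows exponentially in the squared separation. We give a short proof of both theorems without empirical process theory. It rests on Markov's inequality for one weighted integral, and on one Gaussian calculation that serves both estimators. The resulting bounds hold for every sample size, have explicit constants, and improve the dependence on the failure probability from $1/\delta$ to $1/\sqrt\delta$.

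## 1 Introduction

Score matching (SM; Hyvärinen, 2005) fits a model through the gradient of its log-density and so never evaluates a normalizing constant. The price is a loss of information about multimodal distributions. Reweighting two distant modes changes the score appreciably only in the valley between them, where hardly any observations fall. Diffusion models instead match scores along a noising process, which eventually fills the valley.

Lütke Schwienhorst, Klein and Lederer (2026), henceforth LKL, quantified this for the weight $\theta_0\in[\eta,1-\eta]$ of a mixture of two Gaussians in $\mathbb R^d$ with identity covariance and means at distance $2\Delta$. Their main results (Theorems 3.20 and 3.22) state that, once the sample size $n$ exceeds an unspecified threshold $n_\delta$, each of the bounds

$$
|\hat\theta_{\rm SM}-\theta_0|\le \mathtt C(\eta)\,\frac{\Delta^{1/2}e^{\Delta^2/4}+\rho(\Delta)}{\delta\sqrt n},
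\qquad
|\hat\theta_{\rm DDSM}-\theta_0|\le \frac{\mathtt C(\eta)}{\delta\sqrt n}\,\frac{\psi(\Delta,T)}{\xi(\Delta,T)}
\tag{1.1}
$$

holds with probability at least $1-2\delta$. Here $T$ is the time horizon, $\rho$ is an unspecified nonnegative function, and, with $\Delta_t:=e^{-t}\Delta$,

$$
\psi(\Delta,T):=\int_0^T g(\Delta_t)e^{-\Delta_t^2/8}\,dt,\qquad \xi(\Delta,T):=\min\{\Delta,1\}^2-\Delta_T^2,
$$

$$
g(a):=a^{7/4}+a^{3/4}(3+6a^2+a^4)^{1/4}+a^{3/2}.
$$

They deduce that the second bound is uniform over $\Delta\ge1+\nu$ when $T\ge\log(\Delta^2)$ (their Corollary 3.23).

Their proof establishes consistency through a Glivenko–Cantelli theorem. It then combines bracketing numbers, an entropy maximal inequality and a peeling argument. This requires an envelope over the parameter, which is estimated separately for each contrast. Since the parameter is a single number, two questions arise.

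**Question 1:** Can (1.1) be proved without bounding the supremum of a random process?

**Question 2:** Is the threshold $n_\delta$ needed?

**Our contributions.**

1. We answer the first question with an inequality for scalar M-estimators (Proposition 3.3). It needs a second moment at each *fixed* parameter value, and its proof is Cauchy–Schwarz followed by Markov's inequality. It replaces the consistency, entropy, envelope and peeling steps together.
2. We verify its hypotheses for both estimators by one calculation in $\mathbb R^d$ (Lemma 3.4). This yields (1.1) with $n_\delta=1$, with $\rho(\Delta)=1/\Delta$, and with $\sqrt\delta$ in place of $\delta$ (Theorems 3.5 and 3.7).
3. We add two complements that the proof of (1.1) does not use. The SME bound has the exact order as $\Delta\to\infty$. For every horizon, the DDSME satisfies the SME bound of the best noise level it visits.

**Further related work.** The insensitivity of scores to mixture weights was described by Wenliang and Kanagawa (2021) and linked to isoperimetry by Koehler et al. (2023). Asymptotic guarantees for losses that use many noise levels are due to Qin and Risteski (2024) and Chewi et al. (2025). The latter prove efficiency of the DDSME when $T$ grows with $n$. Dennehy et al. (2026) bound from below the curvature of a population diffusion loss in the mixture weight.

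Several of our steps are shared with LKL. These are the integrations by parts of Hyvärinen and Stein, the exponential bounds on the mixture density, the use of Minkowski's and Jensen's inequalities over time, and the collection of curvature from the times with $\Delta_t\le1$.

Proposition 3.3 starts from the usual basic inequality, and its weight function is a continuous substitute for the peeling device (see van de Geer, 2000). Controlling a random criterion through moments of its increments or derivatives is classical (Ibragimov and Has'minskii, 1981). Other routes around entropy or chaining arguments use convexity of the loss (van de Geer, 2007) or exponential moments (Golubev and Spokoiny, 2009). No result of these works or of LKL is assumed below.

**Organization of the paper.** Section 2 fixes the setting. Section 3 states the two ingredients and derives the error bounds, and Section 4 comments on the argument. The ingredients are proved in Appendices A and B.1, and the complements in Appendices B.2 and B.3.

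## 2 Preliminaries

### 2.1 Notation

We write $\wedge$ and $\vee$ for minimum and maximum. The standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$ are $\varphi$ and $\phi$, and $N$ denotes a standard Gaussian variable on $\mathbb R$. The relation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

We use Chebyshev's association inequality: if $p$ is nondecreasing and $q$ is nonincreasing on $[0,\infty)$, and the expectations are finite, then

$$
\mathbb E[p(|N|)q(|N|)]\le\mathbb E[p(|N|)]\,\mathbb E[q(|N|)].\tag{2.1}
$$

It follows by averaging $(p(u)-p(u'))(q(u)-q(u'))\le0$ over two independent copies of $|N|$.

### 2.2 Statistical model

Let $\mu_1\ne\mu_2\in\mathbb R^d$ be known and put $\Delta:=\|\mu_1-\mu_2\|_2/2$. The model is

$$
\mathbb P_\theta:=\theta\,\mathcal N(\mu_1,\mathbb I_d)+(1-\theta)\,\mathcal N(\mu_2,\mathbb I_d),\qquad\theta\in\Theta\subset(0,1).
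$$

The data $X^{(1)},\dots,X^{(n)}$ are independent copies of a random vector $X_0$. Its noised version is $X_t:=e^{-t}X_0+\sigma_tZ$, where $\sigma_t:=\sqrt{1-e^{-2t}}$ and $Z\sim\mathcal N(0,\mathbb I_d)$ is independent of $X_0$. If $X_0\sim\mathbb P_\theta$, conditioning on the component shows that $X_t$ has density

$$
f_{\theta,t}(x)=\theta\,\phi(x-e^{-t}\mu_1)+(1-\theta)\,\phi(x-e^{-t}\mu_2).
$$

Noising thus preserves the form of the model and replaces $\Delta$ by $\Delta_t$.

### 2.3 Estimators

An M-estimator with contrast $m$ is any minimizer over $\Theta$ of $M_n(\theta):=n^{-1}\sum_{i=1}^n m(\theta,X^{(i)})$. Let $s_{\theta,t}:=\nabla\log f_{\theta,t}$, and denote the SM contrast at time $t$ by

$$
H_t(\theta,x):=\|s_{\theta,t}(x)\|_2^2+2\operatorname{div}s_{\theta,t}(x).
$$

**Definition 2.1 (SME).** The estimator $\hat\theta_{\rm SM}$ is an M-estimator with contrast $m_{\rm SM}:=H_0$.

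**Definition 2.2 (DDSME).** For $T>0$, the estimator $\hat\theta_{\rm DDSM}$ is an M-estimator with contrast

$$
m_{\rm DDSM}(\theta,x):=\int_0^T\mathbb E\Big[\|s_{\theta,t}(X_t)\|_2^2+\frac2{\sigma_t}\langle s_{\theta,t}(X_t),Z\rangle\,\Big|\,X_0=x\Big]dt .
$$

The scores have bounded derivatives in $x$, as (B.1) shows. Gaussian integration by parts in $Z$ therefore gives

$$
m_{\rm DDSM}(\theta,x)=\int_0^T\mathbb E[H_t(\theta,X_t)\mid X_0=x]\,dt.\tag{2.2}
$$

## 3 Main results

### 3.1 Assumptions

The following assumptions are those of LKL and remain in force throughout.

**Assumption 3.1 (Well-specified model).** We have $X_0\sim\mathbb P_{\theta_0}$ for some $\theta_0\in\Theta$.

**Assumption 3.2 (Compact parameter space).** We have $\Theta=[\eta,1-\eta]$ for some $\eta\in(0,1/2)$.

The true weight may be an endpoint of $\Theta$. In all statements, $n\ge1$ and $\delta\in(0,1)$ are arbitrary.

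### 3.2 The two ingredients

**Proposition 3.3 (Error bound for scalar M-estimators).** *Let $m$ be an integrable contrast that is continuously differentiable in $\theta$, with $\partial_\theta m$ bounded. Suppose that there are $K,L>0$ such that, for each $\theta\in\Theta$,*

$$
\mathbb E[m(\theta,X_0)-m(\theta_0,X_0)]\ge K(\theta-\theta_0)^2,\qquad\|\partial_\theta m(\theta,X_0)\|_{L^2}\le L.
$$

*Then, with probability at least $1-\delta$, every minimizer $\hat\theta$ of $M_n$ satisfies*

$$
|\hat\theta-\theta_0|\le\frac LK\sqrt{\frac3{n\delta}}.
$$

The proof is in Appendix A. At a fixed noise level, both hypotheses are governed by the single function

$$
\kappa(a):=a^2e^{-a^2/2}\,\mathbb E\big[e^{-3a|N|}\big],\qquad a>0.
$$

**Lemma 3.4 (Bounds at one noise level).** *Let $t\ge0$, $a:=\Delta_t$ and $\theta\in\Theta$. Then:*

1. *$\partial_\theta H_t$ is continuous and $|\partial_\theta H_t|\le4\eta^{-2}(1+a^2)$.*
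2. *$\mathbb E[H_t(\theta,X_t)-H_t(\theta_0,X_t)]\ge4\kappa(a)(\theta-\theta_0)^2$.*
3. *$\|\partial_\theta H_t(\theta,X_t)\|_{L^2}\le4\eta^{-2}(1+a)\sqrt{\kappa(a)}$.*
4. *$\dfrac{a^2e^{-a^2/2}}{4(1+a)}\le\kappa(a)\le a^2e^{-a^2/2}$.*

The proof is in Appendix B.1.

### 3.3 The weakness of vanilla score matching

The SME uses only the noise level $t=0$. Put

$$
\Gamma(a):=a^{1/2}e^{a^2/4}+1/a .
$$

**Theorem 3.5 (Error bound for SME).** *With probability at least $1-\delta$,*

$$
|\hat\theta_{\rm SM}-\theta_0|\le\frac{14\,\Gamma(\Delta)}{\eta^2\sqrt{n\delta}}.
$$

*Proof.* By Lemma 3.4 with $t=0$, Proposition 3.3 applies with

$$
\frac LK=\frac{1+\Delta}{\eta^2\sqrt{\kappa(\Delta)}}\le\frac{2(1+\Delta)^{3/2}e^{\Delta^2/4}}{\eta^2\Delta}\le\frac{8\,\Gamma(\Delta)}{\eta^2}.
$$

The last step uses $1+\Delta\le2\Delta$ if $\Delta\ge1$, and $2^{5/2}e^{1/4}<8$ if $\Delta\le1$. Finally, $8\sqrt3<14$. ∎

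The exponential growth is a property of the estimator itself. LKL (Proposition 3.9), building on a calculation of Diao, bound its asymptotic variance from below by a multiple of $\Delta e^{\Delta^2/2}$. In Appendix B.2 we obtain the exact constant.

**Proposition 3.6 (Sharpness for SME).** *Fix $\theta_0\in(\eta,1-\eta)$. Then $\sqrt n(\hat\theta_{\rm SM}-\theta_0)$ converges in distribution to $\mathcal N(0,V(\Delta))$, where*

$$
V(\Delta)\sim\sqrt{2/\pi}\,\{\theta_0(1-\theta_0)\}^{3/2}\,\Delta e^{\Delta^2/2}\qquad\text{as }\Delta\to\infty.
$$

### 3.4 The benefit of diffusion-based denoising score matching

For the DDSME we integrate Lemma 3.4 over time.

**Theorem 3.7 (Error bound for DDSME).** *Let $\Delta,T>0$ satisfy $\xi(\Delta,T)>0$. With probability at least $1-\delta$,*

$$
|\hat\theta_{\rm DDSM}-\theta_0|\le\frac{49}{\eta^2\sqrt{n\delta}}\,\frac{\psi(\Delta,T)\wedge4}{\xi(\Delta,T)}.
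$$

*Proof.* By item 1 of Lemma 3.4, we may differentiate (2.2) under both integrals, and the derivative is bounded and continuous. Apply item 2 to the expectation of (2.2). Apply item 3 to its derivative, using Minkowski's inequality in $t$ and the conditional Jensen inequality. For every $T>0$, this gives the hypotheses of Proposition 3.3 with

$$
K=4\int_0^T\kappa(\Delta_t)\,dt,\qquad L=\frac4{\eta^2}\int_0^T(1+\Delta_t)\sqrt{\kappa(\Delta_t)}\,dt.\tag{3.1}
$$

Substitute $a=\Delta_t$, so that $dt=-da/a$. Item 4 gives $\kappa(a)\ge e^{-1/2}a^2/8\ge a^2/14$ for $a\le1$, and $\sqrt{\kappa(a)}\le ae^{-a^2/4}$ for all $a$. Hence

$$
K\ge\frac27\int_{\Delta_T}^{\Delta\wedge1}a\,da=\frac{\xi(\Delta,T)}7,\qquad L\le\frac4{\eta^2}\int_{\Delta_T}^{\Delta}(1+a)e^{-a^2/4}\,da .
$$

The last integral is at most its value over $(0,\infty)$, which is $\sqrt\pi+2<4$. It is also at most $\psi(\Delta,T)$, because

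$$
a(1+a)e^{-a^2/4}=(a^{3/4}+a^{7/4})\,e^{-a^2/8}\,\big(a^2e^{-a^2}\big)^{1/8}\le g(a)e^{-a^2/8}.
$$

Thus $L/K\le28\eta^{-2}(\psi\wedge4)/\xi$, and $28\sqrt3<49$. ∎

**Corollary 3.8 (Separation-free bound).** *Let $\nu>0$, $\Delta\ge1+\nu$ and $T\ge\log(\Delta^2)$. With probability at least $1-\delta$,*

$$
|\hat\theta_{\rm DDSM}-\theta_0|\le\frac{196}{\eta^2\{1-(1+\nu)^{-2}\}\sqrt{n\delta}}.
$$

*Proof.* Here $\xi(\Delta,T)\ge1-\Delta^{-2}\ge1-(1+\nu)^{-2}$. ∎

**Remark 3.9 (Recovery of the original statements).** Since $1/\sqrt\delta\le1/\delta$, Theorems 3.5 and 3.7 give (1.1) with $\mathtt C(\eta)=49/\eta^2$, $\rho(\Delta)=1/\Delta$ and $n_\delta=1$. Likewise, Corollary 3.8 gives Corollary 3.23 of LKL.

The condition $\xi>0$ loses nothing. LKL state their theorem for all $T>0$, but when $\xi\le0$, that is, when $T\le\log\Delta$, their bound is negative or undefined. Their curvature calculation also assumes $T\ge\log\Delta$.

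The constants (3.1) remain valid for those short horizons. Evaluating them more carefully, as we do in Appendix B.3, gives one bound for all $T$.

**Proposition 3.10 (Best noise level).** *There is an absolute constant $\mathtt C$ such that, for all $\Delta,T>0$, with probability at least $1-\delta$,*

$$
|\hat\theta_{\rm DDSM}-\theta_0|\le\frac{\mathtt C}{\eta^2\sqrt{n\delta}}\,\min_{0\le t\le T}\Gamma(\Delta_t).
$$

In particular, $\Delta\ge1$ and $T\ge\log\Delta$ already suffice for a separation-free bound.

## 4 Discussion

The two estimators differ in how they sample the function $\kappa$. The SME sees only $\kappa(\Delta)$, which is exponentially small for distant modes. The DDSME integrates $\kappa$ along the path $\Delta_t$, and gains a fixed amount of curvature once this path has passed through values of order one. The fluctuations contributed by all noise levels together remain bounded.

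The probabilistic part is short because an expectation passes through an integral over $\theta$, whereas it does not pass through a supremum. This step uses that $\Theta$ is an interval, so that the segment from $\theta_0$ to $\hat\theta$ has positive measure. It does not extend as it stands to several unknown weights, whereas the general M-estimation bound used by LKL allows vector parameters.

## A M-estimation

*Proof of Proposition 3.3.* Let $M(\theta):=\mathbb E[m(\theta,X_0)]$ and $G:=(M-M_n)'$. Since $\partial_\theta m$ is bounded, we may differentiate under the expectation. Thus $G(\theta)$ is an average of $n$ independent centered variables, and $\mathbb E[G(\theta)^2]\le L^2/n$. For $r>0$ define

$$
W:=\int_\Theta\frac{G(\theta)^2}{(r\vee|\theta-\theta_0|)^3}\,d\theta,
\qquad\text{so that}\qquad
\mathbb E[W]\le\frac{L^2}n\int_{\mathbb R}\frac{du}{(r\vee|u|)^3}=\frac{3L^2}{nr^2}.
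$$

Suppose that some minimizer $\hat\theta$ lies at distance $h>r$ from $\theta_0$, and let $I$ be the interval between them. As $M_n(\hat\theta)\le M_n(\theta_0)$,

$$
Kh^2\le M(\hat\theta)-M(\theta_0)\le\int_{\theta_0}^{\hat\theta}G(\theta)\,d\theta\le\Big(h\int_IG(\theta)^2\,d\theta\Big)^{1/2}\le h^2\sqrt W .
$$

The third step is Cauchy–Schwarz, and the fourth uses $r\vee|\theta-\theta_0|\le h$ on $I$. Hence $W\ge K^2$. By Markov's inequality, this has probability at most $3L^2/(K^2nr^2)$. Choose $r$ to make this equal to $\delta$. ∎

## B Omitted proofs

### B.1 Proof of Lemma 3.4

Put $v:=(\mu_1-\mu_2)/(2\Delta)$, $\bar x:=x-e^{-t}(\mu_1+\mu_2)/2$ and $y:=\langle\bar x,v\rangle$. Define

$$
D_\theta(y):=\theta e^{ay}+(1-\theta)e^{-ay},\qquad\tau_\theta(y):=\frac{\theta e^{ay}-(1-\theta)e^{-ay}}{D_\theta(y)}\in(-1,1).
$$

Expanding the squares in $\phi(\bar x\mp av)$ gives

$$
f_{\theta,t}(x)=e^{-a^2/2}\phi(\bar x)D_\theta(y),\qquad s_{\theta,t}(x)=a\tau_\theta(y)v-\bar x.\tag{B.1}
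$$

In particular, the $y$-coordinate of $X_t$ has density $e^{-a^2/2}D_{\theta_0}\varphi$. Directly from the definitions,

$$
\eta e^{a|y|}\le D_\theta\le e^{a|y|},\qquad\partial_y\tau_\theta=a(1-\tau_\theta^2),\qquad\tau_\theta-\tau_{\theta'}=\frac{2(\theta-\theta')}{D_\theta D_{\theta'}}.\tag{B.2}
$$

**1.** By (B.1) and (B.2), $\operatorname{div}s_{\theta,t}=a^2(1-\tau_\theta^2)-d$ and $\partial_\theta\tau_\theta=2/D_\theta^2$. Hence

$$
H_t=-a^2\tau_\theta^2-2ay\tau_\theta+\|\bar x\|_2^2+2a^2-2d,\qquad\partial_\theta H_t=-\frac{4a(y+a\tau_\theta)}{D_\theta^2}.\tag{B.3}
$$

It follows that $|\partial_\theta H_t|\le4\eta^{-2}(a|y|+a^2)e^{-2a|y|}\le4\eta^{-2}(1+a^2)$.

**2.** The field $u:=s_{\theta,t}-s_{\theta_0,t}=a(\tau_\theta-\tau_{\theta_0})v$ is bounded with bounded derivatives, and

$$
H_t(\theta,\cdot)-H_t(\theta_0,\cdot)=\|u\|_2^2+2\,\frac{\operatorname{div}(uf_{\theta_0,t})}{f_{\theta_0,t}}.
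$$

The last term integrates to zero against $f_{\theta_0,t}$. By (B.2),

$$
\mathbb E[H_t(\theta,X_t)-H_t(\theta_0,X_t)]=4(\theta-\theta_0)^2a^2e^{-a^2/2}\,\mathbb E\Big[\frac1{D_\theta(N)^2D_{\theta_0}(N)}\Big]\ge4\kappa(a)(\theta-\theta_0)^2.\tag{B.4}
$$

**3.** By (B.2), $D_{\theta_0}/D_\theta^4\le\eta^{-4}e^{-3a|y|}$. Using (B.3), then (2.1) and $\mathbb E[(|N|+a)^2]\le(1+a)^2$, we get

$$
\mathbb E\big[(\partial_\theta H_t(\theta,X_t))^2\big]\le\frac{16}{\eta^4}a^2e^{-a^2/2}\,\mathbb E\big[(|N|+a)^2e^{-3a|N|}\big]\le\frac{16}{\eta^4}(1+a)^2\kappa(a).
$$

**4.** The upper bound is immediate. For the lower bound, $\int_0^\infty(z+3a)e^{-3az-z^2/2}\,dz=1$ and (2.1) give

$$
\frac34<\sqrt{2/\pi}=\mathbb E\big[(|N|+3a)e^{-3a|N|}\big]\le3(1+a)\,\mathbb E\big[e^{-3a|N|}\big].\tag{B.5}
$$

This proves the lemma and completes the proof of (1.1). ∎

### B.2 Proof of Proposition 3.6

Take $t=0$ and $a=\Delta$, and abbreviate $D:=D_{\theta_0}$ and $\tau:=\tau_{\theta_0}$. Since $|\partial_\theta D_\theta|\le D_\theta/\eta$ and $\partial_\theta^2D_\theta=0$, formula (B.3) shows that the first three $\theta$-derivatives of $H_0$ are bounded. By Theorem 3.5 the SME is consistent, so $M_n'(\hat\theta_{\rm SM})=0$ with probability tending to one.

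By (B.4), $M'(\theta_0)=0$ and $M''(\theta_0)=8a^2e^{-a^2/2}\mathbb E[D(N)^{-3}]>0$. A Taylor expansion of $M_n'$ at $\theta_0$, the law of large numbers and the central limit theorem give asymptotic normality with variance

$$
V(a)=\frac{\mathbb E[(\partial_\theta H_0(\theta_0,X_0))^2]}{M''(\theta_0)^2}=\frac{e^{a^2/2}\,\mathbb E[(N+a\tau(N))^2D(N)^{-3}]}{4a^2\,\mathbb E[D(N)^{-3}]^2}.
$$

Write $D(y)=c\cosh(ay+b)$ and $\tau(y)=\tanh(ay+b)$, where $c:=2\sqrt{\theta_0(1-\theta_0)}$ and $e^{2b}=\theta_0/(1-\theta_0)$. Substitute $z=ay+b$. As $a\to\infty$, dominated convergence yields

$$
a\,\mathbb E[D(N)^{-3}]\to\frac{\varphi(0)}{c^3}\int_{\mathbb R}\frac{dz}{\cosh^3z}=\frac{\pi\varphi(0)}{2c^3},
$$

$$
\frac1a\,\mathbb E[(N+a\tau(N))^2D(N)^{-3}]\to\frac{\varphi(0)}{c^3}\int_{\mathbb R}\frac{\tanh^2z}{\cosh^3z}\,dz=\frac{\pi\varphi(0)}{8c^3}.
$$

Hence $V(a)\sim c^3ae^{a^2/2}/(8\pi\varphi(0))$, which is the claim. ∎

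### B.3 Proof of Proposition 3.10

The equality in (B.5) implies $3a\,\mathbb E[e^{-3a|N|}]\le1$. Together with item 4 of Lemma 3.4, this gives $\kappa(a)\asymp a^2e^{-a^2/2}/(1+a)$.

Let $F(a):=a$ for $a\le1$ and $F(a):=a^{-1/2}e^{(1-a^2)/4}$ for $a\ge1$. Then $F$ is continuous, $F'=1$ on $(0,1)$, and $F'=-(a+1/a)F/2$ on $(1,\infty)$. On both intervals,

$$
F\asymp\frac1\Gamma,\qquad\frac{(1+a)\sqrt{\kappa(a)}}a\asymp|F'(a)|,\qquad\frac{\kappa(a)}a\asymp F(a)|F'(a)|.
$$

Let $F_*$ be the maximum of $F$ on $[\Delta_T,\Delta]$, and let $p,q$ be its values at the endpoints. Since $F$ is monotone on each side of its maximizer, the constants (3.1) satisfy

$$
\frac{\eta^2L}K\asymp\frac{\int_{\Delta_T}^\Delta|F'|\,da}{\int_{\Delta_T}^\Delta F|F'|\,da}=\frac{(F_*-p)+(F_*-q)}{\frac12(F_*^2-p^2)+\frac12(F_*^2-q^2)}\le\frac2{F_*}\asymp\min_{0\le t\le T}\Gamma(\Delta_t).
$$

The claim follows from Proposition 3.3. ∎
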